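\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\re}{\operatorname{Re}}
\title{\bf How Many Datasets Does It Take to Learn Who Wins?\\ A Phase Transition for Heterogeneous Benchmarks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ algorithms are ranked on $n$ independent datasets, and that we want the probability that each of them wins the next one. Counting wins takes about $m$ datasets in the worst case. How much can the complete rankings save? We answer this question, as $m\to\infty$, when the ranked scores are true scores plus independent standard Gaussian noise. The true scores may change between datasets according to an arbitrary joint law, provided that they lie in an interval of length $B$. For $B=b\sqrt{2\log m}$, the minimax number of datasets for any fixed total variation accuracy is $m^{\alpha(b)+o(1)}$. The exponent $\alpha$ is explicit, and it is below one if and only if $b<1/2$. For fixed $B$, the number is $\exp\{(B/\sqrt8+o(1))\sqrt{\log m}\,\log\log m\}$. Access to the noisy scores would not improve these exponents. They are attained by a single convex program, which does not know $B$ and fits signed rank weights separately to each dataset. In contrast, non-negative weights shared by all datasets need $m^{1-o(1)}$ datasets in the worst case for every fixed $B>0$, however they are tuned.
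\end{abstract}

\section{Introduction}

A comparative study produces one ranking of the competing algorithms for each dataset. Painsky \cite{painsky} proposed to summarize such a study by the \emph{win probabilities}, the chances that each algorithm ranks first on a new dataset. He argued that the lower ranks carry much information about these probabilities, and estimated them by a weighted count of first places, second places and so on. His experiments support this view. His worst-case guarantees, however, remain of order $\sqrt{m/n}$ for $m$ algorithms and $n$ datasets, as for counting wins. Can the complete rankings reduce the number of datasets by more than a constant factor? If so, by how much, and with which estimator?

Some assumption is needed, since in an unrestricted model the order of the losers may be chosen independently of the winner. The classical assumption is that every algorithm has one fixed strength. This leaves out a main reason for using many datasets: an algorithm may suit one task and not another, and related algorithms succeed together.

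In this work we let the true scores vary between datasets according to an \emph{arbitrary} joint distribution. We assume that they are measured with independent Gaussian noise, and that on each dataset they span at most $B$ noise standard deviations. For $B$ bounded away from zero and $m\to\infty$, we determine the logarithm of the minimax sample size to first order. There is a phase transition at $B=\frac12\sqrt{2\log m}$, half the typical size of the largest noise term. Below it, the complete rankings save a power of $m$, and for fixed $B$ they bring the sample size down to $m^{o(1)}$. Above it, no estimator improves on the exponent of counting wins. The transition stays in place if up to half of the algorithms are allowed to be arbitrarily weak.

We also show how to obtain the saving. No tuning of the estimators in \cite{painsky} achieves it. We therefore allow the weights to be negative and to differ between datasets, and we fit them to held-out winners under a variation constraint. This estimator satisfies an oracle inequality for every ranking distribution, and it attains the optimal exponent throughout our model.

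\section{Related Work}

The closest work is \cite{painsky}, from which we take the problem, the two losses, and the idea of fitting rank weights by held-out cross-entropy. Win counts are used in \cite{fernandez}, and average ranks in \cite{demsar}. Estimating a distribution on $m$ symbols to fixed total variation accuracy takes order $m$ samples \cite{han}, which is the baseline for our results.

Learning from rankings has been studied for the Plackett--Luce model \cite{hajek}, finite logit mixtures \cite{oh}, correlated Gaussian utilities \cite{chera}, and fixed utilities with log-concave noise \cite{alovisetti}. The last of these works also separates complete rankings from winner-only feedback, for the task of ordering the utilities. Aiyer and Shao \cite{aiyer} allow arbitrary bounded heterogeneous utilities, as we do. They determine how many repeated pairwise comparisons per context are needed to order the average utilities. These works estimate parameters or an order. We are not aware of an earlier determination of the sample size for win probabilities under nonparametric heterogeneity.

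Our analysis is related to extrapolation by signed weights in the unseen species problem \cite{osw}. The use of duality and complex analysis for such problems is developed in \cite{psw,pw}. Here there are two further difficulties. The level to which we extrapolate grows with $m$, and the scores are hidden behind ranks, so the dual solution cannot be applied to the data. Our exponent comes from a Green equilibrium problem with an external field, a classical subject treated in \cite{saff}. Proposition~\ref{p:orth} rests on an infinite-finite range inequality for exponential sums; see \cite{erdelyi} for inequalities of this type. The proof of Theorem~\ref{t:oracle} uses a standard device for maximum likelihood over convex classes \cite{geer}. Finally, half the universal threshold is also the signal size at which the detection boundary for sparse Gaussian mixtures changes form \cite{dj}.

\section{Definitions and Problem Statement}

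On a random dataset, algorithm $j$ receives the score
\[
Z_j=\mu_j+\xi_j,\qquad j=1,\dots,m.
\]
The vector $\mu$ of true scores has an unknown law $G$, and $\xi\sim N(0,I_m)$ is independent of $\mu$. We only observe the ranks $X(j)$, where rank one goes to the largest score. An increasing transformation of the scores does not change the ranks, so the metric, its location and the noise level may all differ between datasets.

Let $\mathcal P_m(B)$ be the set of laws of $X$ obtained when $G$ is supported on $[0,B]^m$. We observe independent rankings $X_1,\dots,X_n$ with law $P$, and estimate
\[
p_j=\PP(X(j)=1),\qquad j=1,\dots,m,
\]
by a vector $\hat p$ in the probability simplex $\Delta_m$. As in \cite{painsky}, the losses are $\|p-\hat p\|_1\in[0,2]$ and $\KL(p\|\hat p)$. The minimax sample size is
\[
n^*(m,B,\epsilon)=\min\Big\{n:\ \inf_{\hat p}\sup_{P\in\mathcal P_m(B)}\E\|p-\hat p\|_1\le\epsilon\Big\}.
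\]
Throughout,
\[
\beta=\sqrt{2\log m},\qquad b=B/\beta,\qquad \delta=(\log m)^{-4},
\]
and limits are taken as $m\to\infty$. The range $B$ may depend on $m$, and we always assume that $B\ge B_0$ for some constant $B_0>0$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

\section{The Minimax Sample Size}

We first define the exponent. Consider an ellipse of perimeter $2\pi$ with semi-axes $0<a<1<c$. That is, put
\[
v(\theta)=\sqrt{a^2\cos^2\theta+c^2\sin^2\theta},
\]
let $\langle\cdot\rangle$ denote the average over $\theta\in[0,\pi/2]$, and require $\langle v\rangle=1$. With $J(x)=\langle 1/(v+x)\rangle$, set
\begin{equation}\label{e:curve}
b=\frac{1-ac\,J(0)}2,\qquad
\alpha(b)=1-2\int_0^a\sqrt{(a^2-x^2)(c^2-x^2)}\,J(x)\,dx .
\end{equation}
As the ellipse flattens from a circle to a segment, $b$ increases from $0$ to $1/2$. We put $\alpha(b)=1$ for $b\ge1/2$. Proposition~\ref{p:eq} shows that $\alpha$ is continuous, that $0<\alpha(b)<1$ for $0<b<1/2$, and that
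\begin{equation}\label{e:small}
\alpha(b)\sim b\log(1/b)\qquad(b\to0).
\end{equation}
Table~\ref{tab} lists a few values.

\begin{table}[h]
\centering
\caption{Approximate values of the exponent.}\label{tab}
\begin{tabular}{lcccccc}
\toprule
$b$&$0.015$&$0.055$&$0.167$&$0.237$&$0.335$&$\ge0.5$\\
$\alpha(b)$&$0.11$&$0.31$&$0.68$&$0.82$&$0.94$&$1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{t:main}
Fix $\epsilon\in(0,2)$. For every sequence $B=B_m\ge B_0$,
\[
\log n^*(m,B,\epsilon)=(1+o(1))\,\alpha\Big(\frac{B}{\sqrt{2\log m}}\Big)\log m .
\]
In particular, for fixed $B>0$,
\[
\log n^*(m,B,\epsilon)\sim\frac{B}{\sqrt8}\sqrt{\log m}\,\log\log m .
\]
\end{theorem}

The first statement follows from Theorems~\ref{t:lower} and~\ref{t:upper} below, and the second from \eqref{e:small}. Notice that the answer does not depend on $\epsilon$. With too few datasets, the worst-case estimate is almost disjoint from the truth, as the next theorem shows.

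\begin{theorem}\label{t:lower}
Fix $\eta\in(0,1)$ and let $n\le m^{(1-\eta)\alpha(b)}$. Then
\[
\inf_{\hat p}\sup_{P\in\mathcal P_m(B)}\E\|p-\hat p\|_1\to2 .
\]
This remains true if the estimator observes all the noisy scores, and if $G$ is restricted to product measures.
\end{theorem}

The value $1/2$ has an informal explanation. Suppose that an algorithm receives a boost of size $B$ on rare occasions. The second moment of the likelihood ratio for detecting this is concentrated on scores near $2B$. Winning scores are near $\beta$. Once $2B\ge\beta$, the evidence lies in the wins themselves. Below the transition this example does not give the right exponent, since a mixture of boosts can be hidden better than a single one.

\section{The Dataset-Specific Scheme}

Let $r^{(k)}_j$ be the number of datasets on which algorithm $j$ has rank $k$. The estimators of \cite{painsky} have the form
\[
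\hat p^w=\frac1n\sum_{k=1}^m w_kr^{(k)},\qquad w\in\Delta_m .
\]
This family includes win counts, Borda counts, and both the minimax and the leave-one-out weights. It cannot attain Theorem~\ref{t:main}, even if the weights are chosen with knowledge of $p$ and of the data.

\begin{theorem}\label{t:common}
Fix $B>0$ and $\eta\in(0,1)$. There are laws $P\in\mathcal P_m(B)$, with non-random true scores, such that for $\log^2m\le n\le m^{1-\eta}$,
\[
\E\min_{w\in\Delta_m}\|p-\hat p^w\|_1\to2 .
\]
\end{theorem}

For $n<\log^2m$, Theorem~\ref{t:lower} rules out every estimator. Thus any rule for choosing $w$ needs $m^{1-o(1)}$ datasets, while $m^{o(1)}$ are enough.

We now enlarge the family. Let $N=\lfloor n/2\rfloor$. For $w\in\mathbb R^m$, define the weighted variation
\[
\|w\|_\omega=\sum_{k=1}^{m-1}\omega_k|w_k-w_{k+1}|,\qquad
\omega_k=\sqrt{k(m-k)}+\frac m{\sqrt N}.
\]
Each of the first $N$ datasets receives its own vector $w^{(i)}\in\mathbb R^m$. Let $\mathcal Q$ be the set of all $q\in\Delta_m$ with $\min_jq_j\ge\delta/m$ that can be written as
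\begin{equation}\label{e:class}
q_j=\frac1N\sum_{i=1}^Nw^{(i)}_{X_i(j)},\qquad\text{with}\qquad
\frac1N\sum_{i=1}^N\|w^{(i)}\|_\omega\le\delta^3\sqrt N .
\end{equation}
For $m\ge3$, this is a compact convex set that contains the uniform distribution.

\begin{algorithm}
\caption{Dataset-Specific Rank Weights}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rankings $X_1,\dots,X_n$
\STATE Form $\mathcal Q$ from $X_1,\dots,X_N$.
\STATE Let $Y_1,\dots,Y_N$ be the winners of the next $N$ datasets.
\RETURN A maximizer $\hat p$ of $\sum_{i=1}^N\log q_{Y_i}$ over $q\in\mathcal Q$.
\end{algorithmic}
\end{algorithm}

This is a convex program with $O(Nm)$ variables and linear constraints. It uses only $m$, $n$ and the rankings. Its first guarantee needs no score model.

\begin{theorem}\label{t:oracle}
For $m\ge3$, $n\ge2$ and every ranking distribution $P$, Algorithm~\ref{alg} satisfies
\[
\E\big[\|p-\hat p\|_1^2\mid X_1,\dots,X_N\big]\le
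4\min_{q\in\mathcal Q}\KL(p\|q)+32\,\delta^2\log(2Nm).
\]
\end{theorem}

It therefore suffices that good weights \emph{exist}. They may depend on the hidden scores, which is how we construct them in the proof of the next theorem.

\begin{theorem}\label{t:upper}
Fix $\eta\in(0,1)$ and let $m^{(1+\eta)\alpha(b)}\le n\le m^2$. For all large $m$ and all $P\in\mathcal P_m(B)$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{e:risk}
\E\|p-\hat p\|_1\le\frac{10}{\log^2m},\qquad
\E\KL(p\|\hat p)\le\frac{10}{\log m}.
\end{equation}
\end{theorem}

Finally, a benchmark may include algorithms that fail badly. Let $\mathcal P_m^-(B)\supset\mathcal P_m(B)$ be the class in which, almost surely, all $\mu_j\le B$ and at least $m/2$ of the $\mu_j$ are non-negative. The identity of these algorithms may change between datasets. In other words, only the gap between the best and the median true score is bounded.

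\begin{theorem}\label{t:weak}
Fix $b>0$ and let $B=b\beta$. If $b<1/2$, there is $\eta>0$ such that \eqref{e:risk} holds for all large $m$, all $P\in\mathcal P^-_m(B)$ and $m^{1-\eta}\le n\le m^2$. If $b\ge1/2$, the minimax sample size over $\mathcal P^-_m(B)$, for any fixed $\epsilon\in(0,2)$, is $m^{1+o(1)}$.
\end{theorem}

\section{Proofs}

We often use the bounds
\begin{equation}\label{e:mills}
\frac{\varphi(x)}{1+x}\le\bar\Phi(x)\le\min\Big\{e^{-x^2/2},\frac{\varphi(x)}x\Big\},\qquad
\bar\Phi(x+u)\le e^{-xu}\,\bar\Phi(x)\qquad(x>0,\ u\ge0).
\end{equation}
In particular, $m\bar\Phi(\beta)\to0$. The letter $C$ denotes constants that do not depend on $m$ or $P$. Whenever needed, $m$ is taken large enough, uniformly in $P$.

\subsection{The equilibrium measure}

For a measure $\sigma$ with a bounded density on a compact subinterval of $(0,\infty)$, define
\[
U_\sigma(s)=\int\log\Big|\frac{y+s}{y-s}\Big|\,\sigma(dy),\qquad
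\tau(\sigma)=\int\frac2y\,\sigma(dy).
\]
On $\re s\ge0$, the potential $U_\sigma$ is continuous and non-negative. It is harmonic off the support, and it vanishes on the imaginary axis and at infinity.

\begin{proposition}\label{p:eq}
Each $b\in(0,1/2)$ corresponds to exactly one ellipse in \eqref{e:curve}. Its semi-axes depend continuously on $b$, satisfy $c\le\pi/2$, and tend to $1$ as $b\to0$. There is a measure $\sigma_b$ on $[a,c]$, with density at most $1$, such that $\tau(\sigma_b)=b$ and
\begin{equation}\label{e:obst}
U_{\sigma_b}(x)\ge\frac{\alpha(b)-(1-x)^2}4\quad(x\ge0),\qquad\text{with equality on }[a,c].
\end{equation}
Further, $\alpha$ is continuous on $(0,\infty)$, takes values in $(0,1)$ on $(0,1/2)$, and satisfies \eqref{e:small}.
\end{proposition}

\begin{proof}
Put $r=a/c\in(0,1)$. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of modulus $\sqrt{1-r^2}$. The condition $\langle v\rangle=1$ reads $c=\pi/(2\mathsf E)\le\pi/2$, and $1-2b=r\mathsf K/\mathsf E$. The standard differentiation formulas give
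\[
\frac{d}{dr}\frac{r\mathsf K}{\mathsf E}=\frac{(\mathsf K-\mathsf E)(\mathsf E-r^2\mathsf K)}{(1-r^2)\mathsf E^2}>0 .
\]
The ratio tends to $0$ and $1$ at the two ends of $(0,1)$. This proves the first two assertions.

Let $R(s)=\sqrt{(a^2-s^2)(c^2-s^2)}$ be the branch that is analytic off $\pm[a,c]$ and has $R(0)=ac$. It is positive on $(0,a)$ and negative on $(c,\infty)$, and $R(x\pm i0)=\mp i|R(x)|$ on $(a,c)$. The elementary identity $\langle1/(v^2-s^2)\rangle=1/R(s)$ gives
\[
F(s):=\frac{R(s)}2\Big\langle\frac{1-v}{v^2-s^2}\Big\rangle=\frac{1-s}2-\frac{R(s)J(s)}2 .
\]
By the first expression, $F$ is even and analytic off $\pm[a,c]$. It is $O(s^{-2})$ at infinity, because $\langle v\rangle=1$. By the second expression, it is bounded near $[a,c]$, with boundary values $(1-x)/2\pm i|R(x)|J(x)/2$. Cauchy's formula now yields
\[
F(s)=\int_a^c\Big(\frac1{y-s}+\frac1{y+s}\Big)\sigma_b(dy),\qquad
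\sigma_b(dy)=\frac{|R(y)|J(y)}{2\pi}\,dy .
\]
The density is at most $c/(2\pi)$, since $|R(y)|\le cy$ and $J(y)\le1/y$. Also $\tau(\sigma_b)=F(0)=b$.

On the positive axis, $U_{\sigma_b}'=\re F$. Hence $U_{\sigma_b}(x)+(1-x)^2/4$ has derivative $-J(x)\re R(x)/2$. This function starts at $1/4$, decreases on $(0,a)$, is constant on $[a,c]$, and then increases. By \eqref{e:curve}, its minimum is $\alpha(b)/4$. This proves \eqref{e:obst}, and also $0<4U_{\sigma_b}(1)=\alpha(b)<1$.

Continuity on $(0,1/2)$ is clear. As $b\uparrow1/2$, we have $1-\alpha(b)\le2a\cdot acJ(0)\le2a\to0$. As $b\to0$, the half-width $\ell=(c-a)/2$ tends to zero, and the density equals $(1+o(1))\sqrt{(y-a)(c-y)}/(2\pi)$ uniformly. The total mass is then $(1+o(1))\ell^2/4$. Therefore $b\sim\ell^2/2$ and $\alpha(b)=4U_{\sigma_b}(1)\sim\ell^2\log(1/\ell)$, which gives \eqref{e:small}.
\end{proof}

We need a rescaled version. For $s>0$, let $\sigma_b^s$ be $s\beta$ times the image of $\sigma_b$ under $x\mapsto sx$. Its density is at most $\beta$, and
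\begin{equation}\label{e:scale}
U_{\sigma^s_b}(sx)=s\beta\,U_{\sigma_b}(x),\qquad\tau(\sigma_b^s)=b\beta .
\end{equation}

In proving Theorems~\ref{t:lower} and~\ref{t:upper}, we pass to subsequences and assume that $b\to b_\infty\in[0,\infty]$. Continuity and \eqref{e:small} have two consequences. First, since $B\ge B_0$,
\begin{equation}\label{e:big}
\alpha(b)\log m/\beta\to\infty .
\end{equation}
Second, multiplying $b$ by a fixed factor close to one changes $\alpha(b)$ by a factor close to one, for all large $m$.

\subsection{A proof for Theorem \ref{t:lower}}

We construct two types of algorithms whose scores are almost indistinguishable, although one type nearly always wins. The first step is a nearly positive function whose Laplace transform has prescribed zeros.

\begin{proposition}\label{p:orth}
Let $0<\zeta\le1/2$, and let $y_1,\dots,y_d\ge y_0>0$ be distinct, with $\sum_{k=1}^d2/y_k\le(1-\zeta)^3B$. Assume that $\gamma=e^{-\zeta^2y_0B/2}\le1/2$. Let $\rho_0$ be the uniform probability density on $[(1-\zeta)B,B]$. There is a real function $g$ with $\int_0^B|g|\le2\gamma/\sqrt\zeta$ and
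\[
\int_0^B(\rho_0(u)-g(u))e^{-y_ku}\,du=0,\qquad k=1,\dots,d .
\]
\end{proposition}

\begin{proof}
Let $g$ be any linear combination of the functions $e^{-y_ku}$. Its Laplace transform on $(0,\infty)$ is $Q(s)/\prod_k(y_k+s)$, with $\deg Q<d$. The function $Q(s)/\prod_k(y_k-s)$ has the same modulus on the imaginary axis. It belongs to the Hardy space $H^2$ of the left half-plane, so its $L^2$ norm on the line $\re s=-r$ is at most its norm on the axis. Take $r=\zeta y_0$. On that line, $|y_k-s|/|y_k+s|\le(y_k+r)/(y_k-r)$. By Plancherel's theorem,
\[
\|e^{ru}g\|_{L^2(0,\infty)}\le\prod_k\frac{y_k+r}{y_k-r}\,\|g\|_{L^2(0,\infty)}\le e^{r(1-\zeta)^2B}\|g\|_{L^2(0,\infty)} .
\]
It follows that $\|g\|_{L^2((1-\zeta)B,\infty)}\le\gamma\|g\|_{L^2(0,\infty)}$. Since $\gamma\le1/2$, the right side is at most $2\gamma\|g\|_{L^2(0,B)}$.

Now let $g$ be the orthogonal projection of $\rho_0$ onto this span in $L^2(0,B)$. Then
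\[
\|g\|_{L^2(0,B)}^2=\int g\rho_0\le2\gamma(\zeta B)^{-1/2}\|g\|_{L^2(0,B)} .
\]
The Cauchy--Schwarz inequality gives the stated $L^1$ bound.
\end{proof}

If $b_\infty\ge1/2$, we shrink the class by replacing $b$ with a constant slightly below $1/2$, and we replace $\eta$ with $\eta/2$. We may thus assume that $b_\infty<1/2$. Fix $\zeta\in(0,1/2)$ such that $b'=(1-\zeta)^4b$ satisfies $\alpha':=\alpha(b')\ge(1-\eta/2)\alpha(b)$ for large $m$. Let $a,c$ be the semi-axes for $b'$, and note that $a$ is bounded away from zero. Put $\sigma=\sigma_{b'}^\beta$.

\medskip\noindent\emph{Step 1: discretization.}
Choose $a\beta=y_1<\dots<y_d=c\beta$ so that each cell $[y_k,y_{k+1}]$ has $\sigma$-mass one, except for the last, whose mass is in $(0,1]$. Then
\[
\sum_k\frac2{y_k}\le\tau(\sigma)+\frac4{a\beta}\le(1-\zeta)^3B .
\]
Let $\Pi(y)=\prod_k(y_k-y)/(y_k+y)$. We claim that
\begin{equation}\label{e:blaschke}
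-\log|\Pi(y)|\ge U_\sigma(y)-C\log\beta\ge\frac{\alpha'\beta^2-(\beta-y)^2}4-C\log\beta
\qquad(0\le y\le2\beta).
\end{equation}
The second inequality follows from \eqref{e:obst} and \eqref{e:scale}. For the first, we may assume that $y$ is not one of the $y_k$. The non-negative kernel $t\mapsto\log|(t+y)/(t-y)|$ increases for $t<y$ and decreases for $t>y$. Its integral over a cell that does not contain $y$ is at most its value at the endpoint nearest to $y$, and different cells use different endpoints. The cell containing $y$, if there is one, contributes $O(\log\beta)$, since it has mass at most one and density at most $\beta$.

Apply Proposition~\ref{p:orth} with $y_0=a\beta$, so that $\gamma\le e^{-\beta/C}$. Put $\rho=\rho_0-g$ and $L(s)=\int_0^Be^{-su}\rho(u)\,du$. We have $\int|\rho|\le2$. Hence $|L|\le2$ on $\re s\ge0$, and $L$ vanishes at the $y_k$. Dividing by $\Pi$ and applying the maximum principle gives
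\begin{equation}\label{e:LPi}
|L(s)|\le2|\Pi(s)|\qquad(\re s\ge0).
\end{equation}

\noindent\emph{Step 2: the two types.}
Write $g=g_+-g_-$, and define measures on $[0,B]$ by
\[
\nu_1(du)=\beta^3e^{-\beta u+u^2/2}(\rho_0+g_-)(u)\,du,\qquad
\nu_0(du)=\beta^3e^{-\beta u+u^2/2}g_+(u)\,du .
\]
Their masses are at most $\beta^3(e^{-\beta B/4}+2\gamma/\sqrt\zeta)=o(1)$. Complete $\nu_0$ and $\nu_1$ to probability measures $H_0$ and $H_1$ by placing the remaining mass at zero. The score densities $f_0=H_0*\varphi$ and $f_1=H_1*\varphi$ are at least $\varphi/2$, and
\[
f_1(z)-f_0(z)=\varphi(z)\big(\beta^3L(\beta-z)-D\big),\qquad
D=\beta^3\int\varphi(z)L(\beta-z)\,dz .
\]
By \eqref{e:mills},
\begin{equation}\label{e:tilt}
\frac1{\sqrt{2\pi}(1+\beta)m}\le e^{-\beta u+u^2/2}\,\bar\Phi(\beta-u)\le\frac1m\qquad(0\le u\le B).
\end{equation}
Use \eqref{e:blaschke} and \eqref{e:LPi} for $|z|\le\beta$, the bound $|L|\le2$ for $z<-\beta$, and \eqref{e:tilt} for $z>\beta$. We obtain
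\[
I_1=\int_{-\infty}^\beta\varphi(z)L(\beta-z)^2dz\le\beta^Cm^{-\alpha'},\qquad
I_2=\int_\beta^\infty\varphi(z)|L(\beta-z)|\,dz\le\frac2m .
\]
Thus $|D|\le\beta^3(\sqrt{I_1}+I_2)$, and the squared Hellinger distance satisfies
\[
\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int_{-\infty}^\beta\frac{(f_1-f_0)^2}\varphi+\int_\beta^\infty|f_1-f_0|\le\beta^Cm^{-\alpha'}.
\]
By tensorization and \eqref{e:big}, the distance $t_n=\frac12\|f_1^{\otimes n}-f_0^{\otimes n}\|_1$ satisfies
\[
t_n^2\le n\beta^Cm^{-\alpha'}\le\beta^Cm^{-\eta\alpha(b)/2}\to0 .
\]

\noindent\emph{Step 3: the prior.}
Draw independent labels $s_j\sim\mathrm{Bernoulli}(1/\beta)$. Let $G=\bigotimes_jH_{s_j}$ and $A=\{j:s_j=1\}$. With probability tending to one, $|A|\ge m/(2\beta)$. Suppose that this event holds.

By \eqref{e:tilt}, a score of type one exceeds $\beta$ with probability at least $\beta^2/(Cm)$. A score of type zero does so with probability at most $\bar\Phi(\beta)+2\beta^3\gamma/(m\sqrt\zeta)=o(1/m)$. So, with probability tending to one, some score in $A$ exceeds $\beta$ and no other score does. Hence $p(A)\to1$. By symmetry, $p_j\le2\beta/m$ for $j\in A$.

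For any estimator based on the scores, put $q_j=\min\{\hat p_j,2\beta/m\}$. Then
\[
\E\sum_j\min\{p_j,\hat p_j\}\le o(1)+\sum_j\E[s_jq_j].
\]
Changing $s_j$ only changes the law of the $n$ scores of algorithm $j$, which are independent of all other scores. Therefore
\[
\E[s_jq_j]=\frac1\beta\,\E[q_j\mid s_j=1]\le\frac1\beta\Big(\E q_j+\frac{2\beta}mt_n\Big).
\]
The sum over $j$ is at most $1/\beta+2t_n\to0$. Since $\|p-\hat p\|_1=2-2\sum_j\min\{p_j,\hat p_j\}$, the Bayes risk tends to $2$. \qed

\subsection{A proof for Theorem \ref{t:common}}

Let $\mu_j=B$ on a set $A$ of size $\lceil me^{-(1-\eta/16)\beta B}\rceil=m^{1-o(1)}$, and let $\mu_j=0$ elsewhere. By \eqref{e:mills}, $|A|\bar\Phi(\beta-B)\to\infty$ and $m\bar\Phi(\beta)\to0$. Hence $p(A)\to1$, and $p_j\le1/|A|$ on $A$.

Put $k_0=\lceil m^{\eta/2}\rceil$ and $z_0=(1-\eta/8)\beta$. The expected number of scores above $z_0$ is at most $m^{\eta/4+o(1)}$. So, with probability tending to one, every score of rank greater than $k_0$ is at most $z_0$. For $j\in A$ and $l\notin A$, exchanging the two coordinates gives
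\[
\PP(X(j)=k,\ Z_j\le z_0)=\E\big[\I(X(l)=k,\ Z_l\le z_0)\,e^{B(Z_l-Z_j)}\big].
\]
Average over $l\notin A$ and use $\E e^{-BZ_j}\le1$. The left side is then at most $2e^{Bz_0}/m$, and $|A|e^{Bz_0}/m\to0$. Thus the probability that rank $k$ belongs to $A$ tends to zero, uniformly in $k>k_0$. Since $n\ge\log^2m$, Hoeffding's inequality and a union bound give
\[
\max_{k>k_0}\frac1n\sum_{j\in A}r_j^{(k)}\to0\quad\text{in probability}.
\]
Let $A'$ be the set of algorithms that reach the top $k_0$ on some dataset. Then $|A'|\le nk_0=o(|A|)$. For all $w\in\Delta_m$ simultaneously,
\[
\sum_j\min\{p_j,\hat p^w_j\}\le p(A^c)+p(A\cap A')+\hat p^w(A\setminus A')
\le o(1)+\max_{k>k_0}\frac1n\sum_{j\in A}r^{(k)}_j .
\]
This proves the theorem. \qed

\subsection{A proof for Theorem \ref{t:oracle}}

Condition on the first $N$ rankings, and let $q^*$ minimize $\KL(p\|q)$ over $\mathcal Q$. Write $\E_p$ and $\E_N$ for averaging under $p$ and over $Y_1,\dots,Y_N$. On the support of $p$, put $\ell_q(j)=\log\{(p_j+q_j)/(2p_j)\}$. Concavity of the logarithm and the definition of $\hat p$ give
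\[
\E_N\ell_{\hat p}\ge\tfrac12\E_N\log(\hat p/p)\ge\tfrac12\E_N\log(q^*/p).
\]
By Pinsker's inequality, $-\E_p\ell_{\hat p}\ge\|p-\hat p\|_1^2/8$. Therefore
\begin{equation}\label{e:basic}
\tfrac18\E\|p-\hat p\|_1^2\le\tfrac12\KL(p\|q^*)+\E\sup_{q\in\mathcal Q}(\E_N-\E_p)\ell_q .
\end{equation}

Let $\psi_{ik}(j)=\I(X_i(j)\le k)-k/m$. Summation by parts in \eqref{e:class} shows that every $q\in\mathcal Q$ satisfies
\[
q_j-\frac1m=\sum_{i,k}\lambda_{ik}\psi_{ik}(j),\qquad\sum_{i,k}\omega_k|\lambda_{ik}|\le\delta^3\sqrt N .
\]
Since $q_j\ge\delta/m$, the value $\ell_q(j)$ is a $1$-Lipschitz function of $(q_j-1/m)/(p_j+\delta/m)$. By symmetrization and the Rademacher contraction principle \cite{blm}, the last term of \eqref{e:basic} is at most
\[
2\delta^3\sqrt N\;\E\max_{i,k}\Big|\frac1N\sum_{t=1}^N\varepsilon_tf_{ik}(Y_t)\Big|,\qquad
f_{ik}(j)=\frac{\psi_{ik}(j)}{\omega_k(p_j+\delta/m)},
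\]
where the $\varepsilon_t$ are independent random signs. We have $|f_{ik}|\le\sqrt N/\delta$. Also $m\|\psi_{ik}\|_2^2=k(m-k)$ and $p_j/(p_j+\delta/m)^2\le m/(4\delta)$, so $\E_pf_{ik}^2\le1/(4\delta)$. There are at most $Nm$ functions. The maximal form of Bernstein's inequality \cite{blm} bounds the expected maximum by
\[
\sqrt{\frac{\log(2Nm)}{2\delta N}}+\frac{\log(2Nm)}{\delta\sqrt N}\le\frac{2\log(2Nm)}{\delta\sqrt N}.
\]
Substituting in \eqref{e:basic} completes the proof. \qed

\subsection{A proof for Theorem \ref{t:upper}}

We first state what is required of the hidden weights. Put $\bar p_j=p_j+1/m$. We say that $P$ \emph{admits weights of cost $\Lambda$} if there is a random vector $w\in\mathbb R^m$, jointly distributed with $X\sim P$, such that $W_j=w_{X(j)}$ satisfies
\begin{equation}\label{e:cost}
|\E W_j-p_j|\le3\delta\bar p_j,\qquad|W_j|\le\frac\Lambda m,\qquad
\E W_j^2\le\frac{\Lambda\bar p_j}m,\qquad\E\|w\|_\omega\le\sqrt\Lambda
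\end{equation}
for all $j$. The choice $w=(1,0,\dots,0)$ shows that every $P$ admits weights of cost $4m$ when $N\ge m$.

\begin{proposition}\label{p:transfer}
If $P$ admits weights of cost $\Lambda$ and $\Lambda\delta^{-8}\le N\le m^2$, then \eqref{e:risk} holds for large $m$.
\end{proposition}

\begin{proof}
Couple the first $N$ rankings with independent copies $w^{(i)}$ of $w$, and put $\bar W_j=N^{-1}\sum_iw^{(i)}_{X_i(j)}$. Since $m\bar p_j\ge1$, Bernstein's inequality gives
\[
\PP(|\bar W_j-\E W_j|>\delta\bar p_j)\le2e^{-N\delta^2/(4\Lambda)}\le\delta/m .
\]
By Markov's inequality, $N^{-1}\sum_i\|w^{(i)}\|_\omega\le\sqrt\Lambda/\delta\le\delta^3\sqrt N$ with probability at least $1-\delta$. So, with probability at least $1-2\delta$, this bound holds and $|\bar W_j-p_j|\le4\delta\bar p_j$ for all $j$.

On that event, the numbers $\bar W_j+8\delta/m$ have a sum in $[1,1+16\delta]$. Let $q$ be their normalization. Then
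\[
q_j\ge\frac{(1-4\delta)p_j+4\delta/m}{1+16\delta}.
\]
Adding a constant to the weights and dividing by a number at least one does not increase $\|\cdot\|_\omega$. Hence $q\in\mathcal Q$ and $\KL(p\|q)\le21\delta$. Theorem~\ref{t:oracle} gives
\[
\E\|p-\hat p\|_1^2\le84\delta+32\delta^2\log(2m^3)+8\delta\le100\delta .
\]
This proves the first bound in \eqref{e:risk}. For $x\ge y>0$, we have $x\log(x/y)\le(x-y)(1+\log(x/y))$. Since $\hat p_j\ge\delta/m$, it follows that $\KL(p\|\hat p)\le\frac12(1+\log(m/\delta))\|p-\hat p\|_1$. This proves the second bound.
\end{proof}

The weights are built as follows. We give an algorithm a head start $y$, and ask whether it then beats the winner of an independent rerun. A change of measure corrects for the head start, up to the unknown factor $e^{-y\mu_j}$. A signed combination of head starts removes that factor. The next proposition makes this precise; its second case is used for Theorem~\ref{t:weak}.

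\begin{proposition}\label{p:head}
Let $B\le\beta/2$. Let $g(u)=\sum_l\lambda_le^{-y_lu}$ be a finite sum with $0<y_l\le2\beta$ and $|g-1|\le\delta$ on $[0,B]$. Suppose that
\[
\sum_l|\lambda_l|e^{(\beta-y_l)^2/4}\le\Gamma,\qquad\max_le^{(\beta-y_l)^2/4}\le\Gamma .
\]
Assume one of the following:
\begin{enumerate}
\item[(i)] $P\in\mathcal P_m(B)$;
\item[(ii)] $P\in\mathcal P_m^-(B)$, all $y_l\le\beta-1$, and $|g(u)-1|\le\delta e^{(\beta-1)|u|}$ for $u<0$.
\end{enumerate}
Then, for large $m$, $P$ admits weights of cost $\Lambda=e^{3\beta}\Gamma^2$ whenever $N\ge\Lambda$.
\end{proposition}

\begin{proof}
Let $Z'=\mu+\xi'$ have fresh noise, and let $T=\max\{\beta-1,\max_jZ_j'\}$. Define
\[
h_y(z)=\I(z\ge T-y)\,e^{-yz-y^2/2},\qquad
w_k=\sum_l\lambda_lh_{y_l}(Z_{(k)}),
\]
where $Z_{(k)}$ is the score of rank $k$. Thus $W_j=\sum_l\lambda_lh_{y_l}(Z_j)$. Completing the square gives
\begin{equation}\label{e:shift}
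\E[h_y(Z_j)\mid\mu,T]=e^{-y\mu_j}\,\bar\Phi(T-\mu_j).
\end{equation}
Since $T\ge\beta-1$ and $y\le2\beta$, we also have
\begin{equation}\label{e:sup}
0\le h_y\le e^{-Ty+y^2/2}\le M_y:=\frac{e^{2\beta+(\beta-y)^2/2}}m .
\end{equation}

\emph{Bias.} Let $p_j(\mu)$ be the conditional win probability. Put
\[
\tilde p_j(\mu)=\PP(Z_j\ge T\mid\mu)=\E[\bar\Phi(T-\mu_j)\mid\mu].
\]
The event that $Z_j$ exceeds all $Z'_l$ with $l\ne j$ has conditional probability $p_j(\mu)$. It implies $Z_j\ge T$ unless $Z_j<\beta-1$ or $Z_j<Z_j'$. Consequently,
\[
\Phi(\beta/2-1)\big(p_j(\mu)-\Phi(\beta-1)^{m/2-1}\big)\le\tilde p_j(\mu)\le p_j(\mu).
\]
By \eqref{e:mills}, $m\bar\Phi(\beta-1)\ge e^\beta/(C\beta)$. Hence
\begin{equation}\label{e:ptilde}
0\le p_j(\mu)-\tilde p_j(\mu)\le\delta(p_j(\mu)+1/m).
\end{equation}
Since $\sum_j\tilde p_j(\mu)\le1$ and at least $m/2$ true scores are non-negative, $\E[\bar\Phi(T)\mid\mu]\le2/m$. The last bound in \eqref{e:mills} then gives
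\begin{equation}\label{e:neg}
e^{(\beta-1)|\mu_j|}\,\tilde p_j(\mu)\le2/m\qquad\text{if }\mu_j<0 .
\end{equation}
By \eqref{e:shift}, $\E[W_j\mid\mu]=g(\mu_j)\tilde p_j(\mu)$. In both cases of the proposition, \eqref{e:neg} shows that $|g(\mu_j)-1|\tilde p_j(\mu)\le\delta(p_j(\mu)+2/m)$. Adding \eqref{e:ptilde} and averaging over $\mu$ proves the first condition of \eqref{e:cost}.

\emph{Size and variance.} By \eqref{e:sup}, $|W_j|\le\sum_l|\lambda_l|M_{y_l}\le e^{2\beta}\Gamma^2/m$. By \eqref{e:shift} and \eqref{e:neg}, $\E h_{y_l}(Z_j)\le2\bar p_j$. Hence $\E h_{y_l}(Z_j)^2\le2M_{y_l}\bar p_j$, and Minkowski's inequality gives $\E W_j^2\le2e^{2\beta}\Gamma^2\bar p_j/m$. This proves the second and third conditions.

\emph{Variation.} Fix $y=y_l$, and condition on $\mu$ and $T$. Write
\[
k(z)=\sum_j\I(Z_j\ge z),\qquad\mu_j^+=\max\{\mu_j,0\},\qquad S=\sum_je^{-(T-\mu_j^+)^2/2}.
\]
We claim that
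\begin{equation}\label{e:count}
\min\{\E k(z),\,m-\E k(z)\}\le S/h_y(z)\qquad(z\ge T-y).
\end{equation}
Put $t=z+y\ge T\ge B$ and $u=\mu_j^+$. The $j$th term of $S/h_y(z)$ is at least
\[
e^{-(t-u)^2/2}/h_y(z)=e^{-z^2/2+tu-u^2/2}.
\]
If $z\ge u$, this is at least $e^{-(z-u)^2/2}\ge\PP(Z_j\ge z)$. If $0\le z<u$, it is at least one. If $z<0$, we are in case (i), and it is at least $e^{-z^2/2}\ge\PP(Z_j<z)$. Summing over $j$ proves \eqref{e:count}.

On the interval $(Z_{(k+1)},Z_{(k)}]$, the count $k(z)$ equals $k$. Therefore
\[
\sum_k\sqrt{k(m-k)}\,|h_y(Z_{(k)})-h_y(Z_{(k+1)})|\le\int\sqrt{k(z)(m-k(z))}\;|dh_y|(z).
\]
The function $h_y$ has one jump, at $T-y$, and then decays exponentially. By Jensen's inequality and \eqref{e:count}, the conditional expectation of the right side is at most
\[
\sqrt{mS}\Big(\sqrt{h_y(T-y)}+\int_{T-y}^\infty y\sqrt{h_y(z)}\,dz\Big)\le3\sqrt{mSM_y}.
\]
It remains to average $S$. The terms with $\mu_j<0$ contribute no more than the others. For $x\ge0$, \eqref{e:mills} gives $e^{-x^2/2}\le\sqrt{2\pi}(1+\beta)\bar\Phi(x)+1/m$. Together with $\sum_j\tilde p_j(\mu)\le1$, this yields $\E S\le6\beta$. Finally, the total variation of $h_y$ is at most $2M_y$. Summing over $l$, we obtain
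\[
\E\|w\|_\omega\le\sum_l|\lambda_l|\Big(3\sqrt{6\beta mM_{y_l}}+\frac{2mM_{y_l}}{\sqrt N}\Big)
\le8\sqrt\beta\,e^\beta\Gamma+\frac{2e^{2\beta}\Gamma^2}{\sqrt N}\le\sqrt\Lambda .\qedhere
\]
\end{proof}

The last ingredient supplies the exponential sum. It is the counterpart of Proposition~\ref{p:orth}, and it has the same critical quantity $\tau$. This is why the two bounds meet.

\begin{proposition}\label{p:approx}
Let $\sigma$ have a bounded density on $[y_-,y_+]\subset(0,\infty)$. Suppose that $\tau(\sigma)\ge(1+\zeta)^3B$ for some $\zeta>0$, and that $e^{-\zeta^2y_-B/\pi}<\delta$. Then there is a finite sum $g(u)=\sum_l\lambda_le^{-y_lu}$, with $y_l\in[y_-,y_+]$, such that
\[
\sum_l|\lambda_l|e^{-U_\sigma(y_l)}\le1,\qquad\max_{[0,B]}|g-1|\le\delta .
\]
\end{proposition}

\begin{proof}
The sums that satisfy the first inequality form a symmetric convex subset of $C[0,B]$. Suppose that its distance from the constant $1$ is at least $\delta$. By the Hahn--Banach theorem, there is a signed measure $\rho$ on $[0,B]$, of total variation one, whose Laplace transform $L$ satisfies
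\[
L(0)\ge\delta+\max_{y\in[y_-,y_+]}|L(y)|e^{U_\sigma(y)} .
\]
Since $L(0)\le1$, we have $\log|L|+U_\sigma\le0$ on $[y_-,y_+]$. The same holds on the imaginary axis and in the limit at infinity, since $|L|\le1$ on $\re s\ge0$. The function $\log|L|+U_\sigma$ is subharmonic in the right half-plane off the interval. By the maximum principle, $\log|L|\le-U_\sigma$ throughout that half-plane.

Let $|s|=\zeta y_-$. If $\re s\ge0$ and $y\ge y_-$, then
\[
\log\Big|\frac{y+s}{y-s}\Big|\ge\frac12\Big(1-\frac{|y-s|^2}{|y+s|^2}\Big)=\frac{2y\re s}{|y+s|^2}\ge\frac{2\re s}{(1+\zeta)^2y}.
\]
So $\log|L(s)|\le-(1+\zeta)B\re s$ on the right half of this circle. On the left half, $\log|L(s)|\le B|\re s|$, by the support of $\rho$. The sub-mean value inequality gives $\log|L(0)|\le-\zeta^2y_-B/\pi$. This contradicts $L(0)\ge\delta$.
\end{proof}

We can now prove the theorem. If $b_\infty\ge1/2$, then $\alpha(b)\to1$ and $N\ge4m\delta^{-8}$. Proposition~\ref{p:transfer} applies with $w=(1,0,\dots,0)$.

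Otherwise, fix $\zeta>0$ such that $b'=(1+\zeta)^3b$ stays bounded away from $1/2$ from below, and $\alpha(b')\le(1+\eta/2)\alpha(b)$ for large $m$. Apply Proposition~\ref{p:approx} to $\sigma=\sigma^\beta_{b'}$. Its hypotheses hold, since $y_-\ge\beta/C$ and $B\ge B_0$. By \eqref{e:obst} and \eqref{e:scale},
\[
U_\sigma(y_l)+\frac{(\beta-y_l)^2}4=\frac{\alpha(b')\beta^2}4 .
\]
Since $U_\sigma\ge0$, Proposition~\ref{p:head}(i) applies with $\Gamma=m^{\alpha(b')/2}$. By \eqref{e:big},
\[
\Lambda\delta^{-8}=e^{3\beta}\delta^{-8}m^{\alpha(b')}\le N
\]
for large $m$. Proposition~\ref{p:transfer} completes the proof. \qed

\subsection{A proof for Theorem \ref{t:weak}}

For $b\ge1/2$, the lower bound follows from Theorem~\ref{t:lower} by inclusion. The upper bound follows from Proposition~\ref{p:transfer} with $\Lambda=4m$.

For $b<1/2$, we use smaller head starts. Fix $\kappa>0$ and $b'$ with $b+\kappa<b'<1/2$, and put $\vartheta=\kappa/4<1/8$. Apply Proposition~\ref{p:approx} to $\sigma=\sigma_{b'}^{\vartheta\beta}$ on the interval $[0,(b+\kappa)\beta]$. Call the resulting sum $g_1$. Its exponents are $y_l=\vartheta\beta x_l$, with $x_l\in[a,c]$, so $y_l\le\beta/4$. By \eqref{e:obst} and \eqref{e:scale},
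\[
U_\sigma(y_l)=\frac{\vartheta\beta^2}4\big(\alpha(b')-(1-x_l)^2\big)\le\frac{\vartheta\beta^2}4,\qquad
U_\sigma(y_l)+\frac{(\beta-y_l)^2}4\le\frac{\beta^2}4\big(1-\vartheta(1-\alpha(b'))\big).
\]
Put $g(u)=g_1(u+\kappa\beta)$. The shift only decreases the coefficients in absolute value, and $|g-1|\le\delta$ on $[-\kappa\beta,B]$. For $u<-\kappa\beta$ and large $m$,
\[
|g(u)-1|\le1+e^{\vartheta\beta^2/4+\beta|u|/4}\le2e^{\beta|u|/2}\le\delta e^{(\beta-1)|u|}.
\]
So Proposition~\ref{p:head}(ii) applies with $\Gamma^2=m^{1-\vartheta(1-\alpha(b'))}$. Proposition~\ref{p:transfer} gives the claim with $\eta=\vartheta(1-\alpha(b'))/2$. \qed

\section{Conclusions}

Under Gaussian evaluation noise, the worst-case value of complete rankings is governed by the range of the true scores relative to the largest noise term. When this ratio is below one half, the rankings reduce the required number of datasets by a power of $m$, whatever the dependence between the algorithms. They are then as informative as the noisy scores, at the level of exponents. This confirms the premise of \cite{painsky}, although the gain requires a richer family of weights than the one proposed there.

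Our results are asymptotic in $m$ and concern fixed accuracy. The constants in Algorithm~\ref{alg} were chosen for the proofs, and we make no claim about its performance on benchmarks of present size. We have not determined the exact exponent for the larger class $\mathcal P_m^-(B)$ below the transition, nor for other noise distributions.

\end{document}
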